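# Projective Methods with a Hidden Coordinate for Inconsistent Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projective method of Kesornprom, Pholasa and Cholamjiak follows each CQ step by a correction whose length presumes that the split feasibility problem is solvable. On inconsistent problems it can diverge exponentially. We show that the same correction handles such problems if the starting point is displaced from $C$ along a direction that is orthogonal to $C-C$ and annihilated by $A$. One extra scalar variable always supplies such a direction. The CQ stepsize is either a constant at most $1/\|A\|^2$ or is produced by a nonincreasing linesearch that does not use $\|A\|$. For arbitrary closed convex sets in Hilbert spaces, the projected iterates then converge weakly to a constrained least-squares solution when one exists, and tend to infinity in norm otherwise. If $C$ is the whole space and the problem is inconsistent with a least-squares solution, a suitable initialization gives an $O(1/n)$ bound that is uniform over all constant stepsizes in $(0,1/\|A\|^2]$.

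2020 *Mathematics Subject Classification.* 47J25; 65K05; 90C25

*Keywords.* inconsistent split feasibility problem, projection and contraction method, Polyak stepsize, weak convergence

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [6] asks for

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$

Put

$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad F=\nabla f=A^*(I-P_Q)A,\qquad L=\|A\|^2 .$$

With noisy data, (1) may have no solution. One then looks for a constrained least-squares solution, that is, a point of

$$\Omega=\{z\in C: f(z)=f_*\},\qquad f_*=\inf_C f .$$

Byrne's CQ algorithm [5], $x_{k+1}=P_C(x_k-\alpha F(x_k))$ with $0<\alpha<2/L$, converges weakly to a point of $\Omega$ whenever $\Omega\ne\emptyset$.

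Several later methods take longer steps by using the fact that $f_*=0$ for a solvable problem. López et al. [14] chose stepsizes proportional to $f(x_k)/\|F(x_k)\|^2$, in the manner of Polyak [19]. Dong et al. [8] combined a related extrapolation with a linesearch.

**Algorithm 1** ([8]). *Fix $\sigma>0$, $\rho,\mu\in(0,1)$ and $\gamma\in(0,2)$. Given $x_k$, let*

$$y_k=P_C(x_k-\alpha_kF(x_k)),\qquad d_k=x_k-y_k-\alpha_k\big(F(x_k)-F(y_k)\big), \tag{2}$$

*where $\alpha_k$ is the first of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which*

$$\alpha_k\|F(x_k)-F(y_k)\|\le\mu\|x_k-y_k\|. \tag{3}$$

*Then set*

$$x_{k+1}=x_k-\gamma\,\frac{\langle x_k-y_k,d_k\rangle+2\alpha_kf(y_k)}{\|d_k\|^2}\,d_k .$$

Kesornprom, Pholasa and Cholamjiak moved the base point of the correction from $x_k$ to $y_k$. Their relaxation parameter cancels from the update, which can be written as follows.

**Algorithm 2** ([11, Algorithm 5]). *Fix $\sigma>0$, $\rho\in(0,1)$ and $\mu\in(0,\frac12)$. Compute $\alpha_k,y_k,d_k$ from (2) and (3), and set*

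$$x_{k+1}=y_k-t_kd_k,\qquad t_k=\frac{2\alpha_kf(y_k)}{\|d_k\|^2}. \tag{4}$$

The convergence theorems of [8, 11, 14] assume that (1) is solvable. The signal recovery model of [11] has noisy data and need not be. We therefore ask whether the correction (4) can find a least-squares solution of an inconsistent problem.

What is known about Polyak steps suggests that it cannot. With an underestimated optimal value, Polyak's analysis [19] guarantees only a neighbourhood of the minimum. Orabona and D'Orazio [16] showed that, under quadratic growth, the minimizer is then repelling, and that a cap on the stepsize does not help unless it is small enough. The usual remedies change the rule. They force the steps to decrease [17] or revise the estimate of the optimal value [1, 9, 10]; see [21] for a Polyak-like rule designed for inconsistent feasibility problems. The closest result we know in which the wrong value is kept is due to Lee [12]. He proved that, for certain piecewise linear Lagrangian duals and starting points, the projection cancels the overshoot and the method reaches an optimum.

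In this paper we keep both formula (4) and the wrong value zero, and obtain global convergence for arbitrary $C$ and $Q$. We use a particular feature of (4): the point $x_{k+1}$ is not projected back onto $C$. If $x_1$ is displaced from $C$ in a direction that neither $C$ nor $A$ detects, the displacement is multiplied by $-t_k$ at each step. It absorbs the oscillation caused by the inconsistency, and $\{y_k\}$ converges weakly whenever $\Omega\neq\emptyset$ (Theorem 1). This applies to Algorithm 2 itself when $\sigma L\le\mu$, and to every $\sigma>0$ once (3) is replaced by a nonincreasing linesearch. One extra scalar creates the required direction in any problem (Corollary 2).

For $C=H_1$ and $f_*>0$ we also show that the correction keeps its long steps. With a suitable initialization, the rate bound does not deteriorate as a constant CQ stepsize tends to zero (Theorem 2).

Some features of the method have precedents. The stepsize in (13) below has the shape of the non-negative Gauss–Newton stepsize [18]. Our decreasing quantity $\Lambda_k$ plays a role similar to the energy variable of [13]. Convergence of projected iterates without convergence of the governing sequence is familiar from the Douglas–Rachford method [3]. Our results concern extrapolated methods, and we do not claim a better complexity than that of accelerated gradient methods [4].

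## 2. Preliminaries and lemmas

The function $f$ is convex and continuous, hence weakly lower semicontinuous. Its gradient $F$ is monotone and $L$-Lipschitz, and $\|F(x)\|^2\le 2Lf(x)$.

**Lemma 1** ([2, Theorems 3.16 and 18.15]). *For all $x,y\in H_1$ and $z\in C$:*

1. $\langle x-P_Cx,\,z-P_Cx\rangle\le0$;
2. $\frac1{2L}\|F(x)-F(y)\|^2\le f(x)-f(y)-\langle F(y),x-y\rangle\le\frac L2\|x-y\|^2$.

**Lemma 2** ([15]). *Let $D\subseteq H_1$ be nonempty. Suppose that $\lim_k\|y_k-z\|$ exists for every $z\in D$ and that all weak sequential cluster points of $\{y_k\}$ lie in $D$. Then $\{y_k\}$ converges weakly to a point of $D$.*

The second part of the next lemma sharpens the usual projected gradient inequality [4]. Estimates of this kind are standard in worst-case analysis; see, for example, [20].

**Lemma 3.** *Let $\alpha>0$, $x\in H_1$, $y=P_C(x-\alpha F(x))$ and $d=x-y-\alpha(F(x)-F(y))$. For every $z\in C$,*

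$$\langle d,y-z\rangle\ge\alpha\big(f(y)-f(z)\big). \tag{5}$$

*If, in addition,*

$$\alpha\|F(x)-F(y)\|^2\le2\big(f(x)-f(y)-\langle F(y),x-y\rangle\big), \tag{6}$$

*then*

$$2\alpha f(y)+\|d\|^2+\|y-z\|^2\le2\alpha f(z)+\|x-z\|^2. \tag{7}$$

*Proof.* Put $v=x-y$ and $u=\alpha(F(x)-F(y))$, so that $d=v-u$. Lemma 1(1) gives $\langle v,y-z\rangle\ge\alpha\langle F(x),y-z\rangle$. Hence $\langle d,y-z\rangle\ge\alpha\langle F(y),y-z\rangle$, and (5) follows by convexity. The same projection inequality and convexity give

$$\begin{aligned}
\|x-z\|^2-\|y-z\|^2&=\|v\|^2+2\langle v,y-z\rangle\\
&\ge\|v\|^2-2\alpha\langle F(x),v\rangle+2\alpha\langle F(x),x-z\rangle\\
&\ge\|v\|^2-2\alpha\langle F(x),v\rangle+2\alpha\big(f(x)-f(z)\big).
\end{aligned}$$

By (6), $2\alpha f(x)\ge2\alpha f(y)+2\alpha\langle F(y),v\rangle+\|u\|^2$. The last line is therefore at least

$$\|v\|^2-2\langle u,v\rangle+\|u\|^2+2\alpha\big(f(y)-f(z)\big),$$

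which proves (7). □

## 3. The projective method with a hidden direction

From now on, (1) is not assumed to be solvable. We call a unit vector $e\in H_1$ a *hidden direction* if $Ae=0$ and $\langle\cdot,e\rangle$ is constant on $C$. The *offset* of $x\in H_1$ along $e$ is $|\langle x-c,e\rangle|$, which is the same for all $c\in C$.

**Algorithm 3.** *Fix $\sigma>0$, $\rho\in(0,1)$ and $x_1\in H_1$, and put $\alpha_0=\sigma$. At step $k$, let $\alpha_k$ be the first of $\alpha_{k-1},\alpha_{k-1}\rho,\alpha_{k-1}\rho^2,\dots$ for which (6) holds with $x=x_k$ and $y=P_C(x_k-\alpha_kF(x_k))$. Define $y_k$ and $d_k$ by (2). If $f(y_k)=0$, stop, since $y_k$ solves (1). Otherwise define $x_{k+1}$ by (4).*

**Remark 1.** By Lemma 1(2), the test (6) holds whenever $\alpha L\le1$. The linesearch is therefore finite, and

$$\alpha_{k-1}\ge\alpha_k\ge\underline\alpha:=\min\{\sigma,\rho/L\}.$$

If $\sigma L\le1$, then $\alpha_k=\sigma$ for all $k$. If $\sigma L\le\mu$, then (3) also accepts $\sigma$ at every step, so Algorithms 2 and 3 generate the same points.

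**Lemma 4.** *Let $e$ be a hidden direction, let $\xi_k$ be the offset of $x_k$ along $e$, and suppose that $\xi_1>0$. Until Algorithm 3 stops, it is well defined and*

$$0<\xi_k\le\|d_k\|,\qquad \xi_{k+1}=t_k\xi_k. \tag{8}$$

*For $c\in C$, the sign of $\langle x_k-c,e\rangle$ alternates.*

*Proof.* The values of $F$ lie in the range of $A^*$, so they are orthogonal to $e$. Since $y_k\in C$, we get $\langle d_k,e\rangle=\langle x_k-c,e\rangle$. Thus $\xi_k\le\|d_k\|$, and $t_k$ is defined and positive whenever $\xi_k>0$ and $f(y_k)>0$. By (4),

$$\langle x_{k+1}-c,e\rangle=-t_k\langle x_k-c,e\rangle .$$

The claims follow by induction. □

Under the assumptions of Lemma 4, define

$$E_k=2\alpha_kf(y_k)+\|d_k\|^2,\qquad \Lambda_k=\frac{E_k}{\xi_k},\qquad h_k=\alpha_k(1+t_k).$$

The next lemma is the central observation: $E_k$ grows by at most the factor $t_k$, while $\xi_k$ is multiplied by exactly $t_k$.

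**Lemma 5.** *The sequence $\{\Lambda_k\}$ is nonincreasing, $\xi_k\le\Lambda_k$, and for every $z\in C$,*

$$\|y_{k+1}-z\|^2+\tfrac12\Lambda_{k+1}^2+2h_k\big(f(y_k)-f(z)\big)\le\|y_k-z\|^2+\tfrac12\Lambda_k^2. \tag{9}$$

*Proof.* Put $a_k=2\alpha_kf(y_k)$. The definition of $t_k$ gives

$$t_k^2\|d_k\|^2=t_ka_k,\qquad t_kE_k=t_ka_k+a_k .$$

Apply (7) at step $k+1$. Using $\alpha_{k+1}\le\alpha_k$ and $f(z)\ge0$, and then (5), we find

$$\begin{aligned}
E_{k+1}+\|y_{k+1}-z\|^2&\le2\alpha_kf(z)+\|y_k-t_kd_k-z\|^2\\
&\le2\alpha_kf(z)+\|y_k-z\|^2-2\alpha_kt_k\big(f(y_k)-f(z)\big)+t_ka_k\\
&=\|y_k-z\|^2-2h_k\big(f(y_k)-f(z)\big)+t_kE_k .
\end{aligned} \tag{10}$$

The choice $z=y_k$ shows that $E_{k+1}\le t_kE_k$. By (8),

$$t_kE_k-E_{k+1}=\xi_{k+1}(\Lambda_k-\Lambda_{k+1}), \tag{11}$$

so $\Lambda_{k+1}\le\Lambda_k$. Also $E_k\ge\|d_k\|^2\ge\xi_k^2$, which gives $\xi_k\le\Lambda_k$. In particular $\xi_{k+1}\le\frac12(\Lambda_k+\Lambda_{k+1})$, and the right side of (11) is at most $\frac12(\Lambda_k^2-\Lambda_{k+1}^2)$. Substitution in (10) yields (9). □

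**Theorem 1.** *Suppose that $x_1$ has a positive offset along a hidden direction and that Algorithm 3 does not stop. Then:*

1. *$f(y_k)\to f_*$.*
2. *If $\Omega\ne\emptyset$, then $\{y_k\}$ converges weakly to a point of $\Omega$, and*
$$2\sum_{k=1}^\infty h_k\big(f(y_k)-f_*\big)\le\operatorname{dist}(y_1,\Omega)^2+\tfrac12\Lambda_1^2. \tag{12}$$
3. *If $\Omega=\emptyset$, then $\|y_k\|\to\infty$.*
4. *If $f_*>0$, then $\{t_k\}$ is bounded and bounded away from zero, and $\{x_k\}$ does not converge weakly.*

*Proof.* (1) Summing (9) shows that, for each $z\in C$, the partial sums of $\sum_k h_k(f(y_k)-f(z))$ are bounded above. Since $h_k\ge\underline\alpha$, we have $\liminf_k f(y_k)\le f(z)$. Hence $\liminf_k f(y_k)=f_*$.

Fix $\delta>0$. The set $J=\{j:f(y_j)\le f_*+\delta\}$ is infinite. For $n\notin J$ with $n>\min J$, let $j$ be the largest element of $J$ below $n$. Then $f(y_k)\ge f(y_j)$ for $j\le k\le n$. Summing (9) over these $k$ with $z=y_j$ gives

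$$2\underline\alpha\big(f(y_n)-f(y_j)\big)\le\tfrac12\big(\Lambda_j^2-\Lambda_{n+1}^2\big).$$

As $n\to\infty$, we have $j\to\infty$, and the right side tends to zero because $\{\Lambda_k\}$ converges. Thus $\limsup_n f(y_n)\le f_*+\delta$. Since $\delta$ was arbitrary, (1) follows.

By (1), weak lower semicontinuity of $f$ and weak closedness of $C$, every weak sequential cluster point of $\{y_k\}$ lies in $\Omega$.

(2) For $z\in\Omega$, inequality (9) shows that $\|y_k-z\|^2+\frac12\Lambda_k^2$ is nonincreasing. Since $\{\Lambda_k\}$ converges, so does $\{\|y_k-z\|\}$. Lemma 2 gives weak convergence, and summation of (9) gives (12).

(3) A bounded subsequence of $\{y_k\}$ would have a weak sequential cluster point, which would belong to $\Omega$.

(4) We have $2\underline\alpha f_*\le E_k=\xi_k\Lambda_k\le\xi_k\Lambda_1$. Therefore

$$2\underline\alpha f_*/\Lambda_1\le\xi_k\le\Lambda_1 .$$

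This bounds $t_k=\xi_{k+1}/\xi_k$ on both sides. Since the sign of $\langle x_k-c,e\rangle$ alternates, it also rules out weak convergence of $\{x_k\}$. □

Remark 1 transfers the theorem to the method of [11].

**Corollary 1.** *Let $\sigma\|A\|^2\le\mu$, and let $x_1$ have a positive offset along a hidden direction. Then either some $y_k$ generated by Algorithm 2 solves (1), or all conclusions of Theorem 1 hold for Algorithm 2.*

## 4. The lifted projective method

Replace $H_1$ by $H_1\times\mathbb R$, the set $C$ by $C\times\{0\}$, and $A$ by $(x,\xi)\mapsto Ax$. This changes neither the least-squares problem, nor $L$, nor the test (6). The vector $(0,1)$ is now a hidden direction. Writing the iterates of Algorithm 3 as $(x_k,(-1)^{k-1}\xi_k)$, we obtain the following method.

**Algorithm 4.** *Choose $x_1\in H_1$ and $\xi_1>0$. Compute $\alpha_k,y_k,d_k$, and test for termination, as in Algorithm 3. Then set*

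$$t_k=\frac{2\alpha_kf(y_k)}{\|d_k\|^2+\xi_k^2},\qquad x_{k+1}=y_k-t_kd_k,\qquad \xi_{k+1}=t_k\xi_k. \tag{13}$$

In this notation,

$$\Lambda_k=\xi_k+\frac{2\alpha_kf(y_k)+\|d_k\|^2}{\xi_k}. \tag{14}$$

**Corollary 2.** *For all $C,Q,A$, all $\sigma>0$, $\rho\in(0,1)$, and all $x_1\in H_1$, $\xi_1>0$, Algorithm 4 either stops at a solution of (1) or satisfies conclusions (1)–(3) of Theorem 1.*

**Remark 2.** The proof of Corollary 2 uses only that $f$ is convex, has a Lipschitz gradient, and is nonnegative on $C$. It therefore applies to any convex objective with Lipschitz gradient, after subtraction of an arbitrary lower bound for its values on $C$.

Since $h_k\ge\alpha_k$, inequality (12) gives a rate of order $1/(\underline\alpha n)$ for the best iterate, as for the CQ algorithm. This alone does not show that the correction is useful. We now prove that, for $C=H_1$, it compensates for an arbitrarily small CQ stepsize. This case includes the proximity functions of multiple-sets problems [7], by taking a product set for $Q$.

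**Theorem 2.** *Let $C=H_1$ and $f_*>0$. Run Algorithm 4 with $\sigma=\alpha\in(0,1/L]$ and $\xi_1^2=2\eta f(y_1)$, where $\eta\ge\alpha$ is arbitrary. Put*

$$M=\eta L+\frac1{\eta L}+\log\frac{f(x_1)}{f_*}.$$

*There is an absolute constant $K$ such that*

$$\max\{h_k,h_{k+1}\}\ge\frac1{KLM}\qquad(k\ge1). \tag{15}$$

*If $\Omega\neq\emptyset$, then for $n\ge2$ the average $\bar y_n=\sum_{k\le n}h_ky_k\big/\sum_{k\le n}h_k$ satisfies*

$$f(\bar y_n)-f_*\le\frac{KLM\big(\operatorname{dist}(x_1,\Omega)^2+9\eta f(x_1)\big)}{n-1}. \tag{16}$$

*The same bound holds for $\min_{k\le n}f(y_k)-f_*$.*

The right side of (16) does not contain $\alpha$, and $\eta$ need not be smaller than $1/L$. The proof gives $K=5\cdot10^4$, which we have not tried to optimize.

*Proof.* Here $\alpha_k=\alpha$ and $d_k=\alpha F(y_k)$. Inequality (7) gives $f(y_1)\le f(x_1)$, and $\|y_1-z\|\le\|x_1-z\|$ for $z\in\Omega$.

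Put $\theta=\alpha L$ and note that $M\ge2$. If $\theta\ge1/(20M)$, then (15) follows from $h_k\ge\alpha$. In proving (15) we may therefore assume

$$\theta<\frac1{20M}\le\frac1{40}.$$

*Step 1: estimates for one iteration.* We omit the index $k$ and mark the index $k+1$ by a prime. Thus $x'=y-t\alpha F(y)$ and $y'=x'-\alpha F(x')$. Define

$$\varphi=\sqrt{2f(y)},\quad g=\|F(y)\|,\quad T=\frac{\Lambda^2}{\varphi^2},\quad p=\frac{\Lambda'}{\Lambda},\quad q=\frac{\varphi'}{\varphi},$$

$$\beta=\frac{\alpha g^2}{\varphi^2},\quad s=t\beta,\quad w=(1+t)\beta,\quad \kappa=(1+t)\theta=Lh .$$

Then $\beta\le\theta$, $s\le w\le\kappa$, $0<p\le1$ and $T'/T=p^2/q^2$. From (13), $\xi^2=(1-s)\alpha\varphi^2/t$. Hence $s<1$ and $\xi'^2=t(1-s)\alpha\varphi^2$. Substitution in (14) yields

$$T=\frac{\alpha(1+t)^2}{t(1-s)}\ge\frac h{1-s},\qquad p=\frac{q^2+\alpha g'^2/\varphi^2+t(1-s)}{1+t}. \tag{17}$$

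Also $\sqrt{T_1}=\sqrt\eta+\alpha(1+\beta_1)/\sqrt\eta$, so $\eta\le T_1\le9\eta$. This last bound needs only $\theta\le1$.

The function $\sqrt{2f}=\operatorname{dist}(A\,\cdot,Q)$ is convex and positive, with gradient $F/\sqrt{2f}$. Monotonicity of $F$ gives $\langle F(y),F(x')\rangle\le g^2$. Apply the gradient inequality first directly from $y$ to $y'$, and then in two stages through $x'$. This gives

$$q\ge1-w,\qquad q\ge(1-s)(1-\theta). \tag{18}$$

Next, (7) with $x=z=x'$ reads

$$\varphi'^2+\alpha g'^2+\alpha\|F(x')\|^2\le2f(x').$$

By Lemma 1(2), $2f(x')\le\varphi^2(1-2t\beta+t^2\theta\beta)$. Since $\|F(x')-F(y)\|\le t\theta g$, we also have $\|F(x')\|^2\ge(1-2t\theta)g^2$. Consequently,

$$q^2+\frac{\alpha g'^2}{\varphi^2}\le1-(1+2t)\beta+(t^2+2t)\theta\beta\le1-(1+2t)\beta+\kappa w. \tag{19}$$

Combining (17) and (19), we obtain

$$p\le1-(1-\theta)w. \tag{20}$$

*Step 2: an upper bound for $T_k$.* We claim that $p/q\le1+8\theta w$. For $w\le\frac12$ this follows from (18) and (20). For $w>\frac12$ we have $\kappa>\frac12$, and (19) gives $q^2\le1+\kappa^2\le5\kappa^2$. Using (17), (18) and $\alpha g'^2\le\theta\varphi'^2$, we get

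$$\frac pq\le\frac{(1+\theta)q}{1+t}+\frac{1-s}q\le\sqrt5\,(1+\theta)\theta+\frac1{1-\theta}\le1+4\theta\le1+8\theta w .$$

By (20), $(1-\theta)w\le\log(1/p)$, so $p/q\le p^{-9\theta}$. Multiplying over successive steps gives

$$T_k\le T_1\big(\Lambda_1^2/\Lambda_k^2\big)^{9\theta}.$$

By (14) and the arithmetic-geometric mean inequality, $\Lambda_k^2\ge8\alpha f_*$. Moreover $\Lambda_1^2\le18\eta f(x_1)$. Hence

$$\frac{\Lambda_1^2}{\Lambda_k^2}\le\frac{9\eta L}{4\theta}\cdot\frac{f(x_1)}{f_*}\le\frac{\exp M}\theta .$$

Since $9\theta M+9\theta\log(1/\theta)\le\frac9{20}+\frac9{40}\log40<\log4$, we conclude that

$$T_k\le36\eta. \tag{21}$$

*Step 3: a lower bound for $T_k$.* Call a step *short* if $\kappa\le\frac14$, and *long* otherwise.

Consider a short step. We have $\|y'-y\|\le(1+\theta)hg$, and therefore

$$g'^2\ge g^2-2gL\|y'-y\|\ge(1-3\kappa)g^2 .$$

Inserting this in (19), and in (17) together with $q^2\ge1-2w$, gives

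$$q^2\le1-2w+4\kappa w\le1-w,\qquad p\ge1-w-3\kappa w>\tfrac12 .$$

Thus $q^2-p^2\le10\kappa w$ and $T/T'=q^2/p^2\le1+40\kappa w$. Since $\kappa\le LT$ and $w\le\log(1/q^2)$,

$$\frac1{T'}\le\frac1T+40L\log\frac{f(y)}{f(y')}. \tag{22}$$

Consider now a long step. Then $t>1$, so $w\le2s\le2$ and $p\ge(1-s)/2$. By (19), $q^2\le1+2\kappa\le6\kappa$. Using (17) twice, and then (21),

$$\frac1{T'}=\frac{q^2}{p^2T}\le\frac{24L}{1-s}\le\frac{24L^2T}\kappa\le3456\,\eta L^2. \tag{23}$$

It follows that

$$f(y')=\frac{\Lambda'^2}{2T'}\le\frac{\Lambda_1^2}{2T'}\le31104\,(\eta L)^2f(x_1). \tag{24}$$

Given $k$, let $j\le k$ be the largest index such that $j=1$ or step $j-1$ is long. By $T_1\ge\eta$, (23) and (24),

$$\frac1{T_j}\le3456\,LM,\qquad \log\frac{f(y_j)}{f_*}\le11+M\le7M .$$

Steps $j,\dots,k-1$ are short. Summing (22) over them gives

$$\frac1{T_k}\le4000\,LM. \tag{25}$$

*Step 4: the stepsizes.* For a long step, $1/h<4L$. For a short step, $s\le\frac14$ and $q\ge\frac34$. If moreover $t\ge1$, then (17) gives $1/h\le3/T$. If $t<1$, then (17) gives $t/\alpha\le6/T$, and

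$$\frac1{h'}\le\frac1{\alpha t'}=\frac{\alpha^2g'^2+\xi'^2}{\alpha^2\varphi'^2}\le L+\frac t{\alpha q^2}\le L+\frac{12}T .$$

In every case, $\min\{1/h,1/h'\}\le4L+12/T$. Together with (25), this proves (15).

Finally, (15) gives $2\sum_{k\le n}h_k\ge(n-1)/(KLM)$. The remaining assertions follow from (12), the bound $\frac12\Lambda_1^2\le9\eta f(x_1)$, and convexity of $f$. □

## 5. The role of the assumptions

We first show that the offset cannot be omitted. The following observation is in the spirit of the instability results of [16].

**Proposition 1.** *Let $C=H_1$, $f_*>0$ and $\sigma L\le\mu$. Whenever (4) is defined, Algorithm 2 satisfies*

$$\|y_{k+1}-y_k\|\ge(1-\sigma L)\sqrt{2f_*/L}.$$

*In particular, no infinite sequence $\{y_k\}$ that it generates converges in norm.*

*Proof.* Here $\alpha_k=\sigma$ and $d_k=\sigma F(y_k)$. Put $g=\|F(y_k)\|$. Since $\|F(x_{k+1})-F(y_k)\|\le t_k\sigma Lg$,

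$$\|y_{k+1}-y_k\|=\sigma\|t_kF(y_k)+F(x_{k+1})\|\ge(1-\sigma L)\sigma t_kg=(1-\sigma L)\frac{2f(y_k)}g .$$

Now use $g^2\le2Lf(y_k)$ and $f(y_k)\ge f_*$. □

For these parameters, Algorithm 2 is Algorithm 4 with $\xi_1=0$. If $H_1$ is finite-dimensional and $\Omega\ne\emptyset$, an infinite run therefore has convergent $\{y_k\}$ exactly when $\xi_1>0$. Without an offset, the iterates may even be unbounded.

**Example 1.** Let $C=H_1=\mathbb R$, $H_2=\mathbb R^3$, $Ax=(x,x,0)$ and $Q=(-\infty,0]\times\{0\}\times\{1\}$. Then

$$f(x)=\tfrac12\big(\max\{x,0\}^2+x^2+1\big),\qquad L=2,\qquad\Omega=\{0\}.$$

Run Algorithm 2 with $\sigma\le\mu/2$. If $x_k>0$, then $y_k=(1-2\sigma)x_k$ and $x_{k+1}=-1/(2y_k)$. If $x_k<0$, then $y_k=(1-\sigma)x_k$ and $x_{k+1}=-1/y_k$. For $x_1>0$ we obtain

$$y_{2j+1}=\left(\frac{2(1-2\sigma)}{1-\sigma}\right)^jy_1\ge\left(\frac43\right)^jy_1\to\infty .$$

By Corollary 2, Algorithm 4 with the same $x_1$ and $\sigma$ gives $y_k\to0$ for every $\xi_1>0$.

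The next example shows that some restriction on $\sigma$ is needed if the original linesearch (3) is retained.

**Example 2.** Let $H_1=H_2=\mathbb R^2$, $C=\mathbb R\times\{0\}$, $A(u,\xi)=(u,0)$ and $Q=\{(0,1)\}$. Then $L=1$, $\Omega=\{(0,0)\}$, and $(0,1)$ is a hidden direction. Take $\sigma=2$ and $x_1=(u,\xi)$, where $0<u\le\mu/4$ and $\xi^2=2-2u^2$.

The trial value $\alpha_1=2$ gives $y_1=(-u,0)$. It passes (3), because $4u\le\mu\sqrt{2+2u^2}$. We find $d_1=(-2u,\xi)$, $t_1=1$ and $x_2=(u,-\xi)$. Hence Algorithm 2 gives $y_k=(-u,0)\notin\Omega$ for all $k$.

## 6. Application to signal recovery and image restoration

Both models in [11] have the form

$$\min_{x\in C}\ \tfrac12\|Ax-b\|_2^2, \tag{26}$$

so that $Q=\{b\}$. For signal recovery, $C=\{x\in\mathbb R^N:\|x\|_1\le\tau\}$. For image restoration, $C=[0,255]^N$. The corresponding SFP is solvable only when $b\in A(C)$, which can fail if the data are noisy or $\tau$ is small. Since both sets are compact, $\Omega\ne\emptyset$, and Corollary 2 gives the following.

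**Corollary 3.** *For either choice of $C$, every nonzero matrix $A$ and every $b$, Algorithm 4 either stops at a solution of (26) or generates points $y_k$ that converge in norm to one.*

The extra variable is unnecessary when the total intensity is prescribed. Suppose that $\sum_ix_i=m\ne0$ on $C$, and let $e=N^{-1/2}(1,\dots,1)^\top$. Replacing $A$ by $A(I-ee^\top)$ and $b$ by $b-mN^{-1/2}Ae$ leaves the objective in (26) unchanged on $C$ and makes $e$ a hidden direction. The starting point $x_1=0$ then has a positive offset, so Theorem 1 applies as long as the new operator is nonzero.

## 7. Conclusions

The correction step of [11] was designed for solvable problems. With a positive offset along a hidden direction and the stepsizes of Algorithm 3, it also finds constrained least-squares solutions of inconsistent ones. The proof rests on the monotonicity of $E_k/\xi_k$. For $C=H_1$ and $f_*>0$, the initialization of Theorem 2 gives a rate bound that does not depend on the constant CQ stepsize.

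Three cases are not covered. We have not determined the largest admissible value of $\sigma L$ for the original linesearch: Corollary 1 allows $\sigma L\le\mu$, and Example 2 excludes $\sigma L=2$. We have not proved the uniform bound (16) for a general set $C$. We also make no claim about the half-space relaxation in [11, Algorithm 6].
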